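\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Pre-factors and limit laws for bipartite random-access networks with edge dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a queue-based random-access network on a bipartite interference graph whose edges appear and disappear at rate $\lambda(r)$, where $r\to\infty$ is the scale of the initial queue lengths. We consider the time needed to pass from the state where one part is active to the state where the other, sufficiently more aggressive, part is active. Earlier work addressed the order of its mean, conditionally on typical behavior, and left the pre-factor and the law open. For every initial graph and every speed with $r\lambda(r)\to\infty$ (along subsequences if $\lambda$ is not a power of $r$), we determine the pre-factor of the unconditional mean and the limit law, which is of phase type. The mean stops decreasing like $1/\lambda(r)$ once the edges outpace the activation clocks, and dynamics too slow to affect the limit law can still change the pre-factor. For slower dynamics we obtain the limit law when the static network is subcritical. Otherwise we obtain the limit law on time scale $r$, truncated at the earliest time at which a queue in the aggressive part can empty.
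\end{abstract}

\section{Motivation and background}

This paper sharpens the main theorem of Sfragara \cite{S} on random-access networks with a changing interference graph. Section~\ref{s11} recalls what is known for static networks, Section~\ref{s12} describes the dynamic model and the questions left open in \cite{S}, and Section~\ref{s13} summarizes our answers.

\subsection{Wireless random-access networks}\label{s11}

Under a carrier-sense protocol, a device waits for a random time and then transmits, unless it hears a nearby transmission. The resulting process is a hard-core dynamics on an interference graph. When activation rates are high, a group of compatible devices can hold the medium for a long time while the others starve. The time needed to hand the medium to another group measures this starvation.

Suppose that the graph is bipartite, with parts $U$ and $V$. For a static graph, the transition from ``$U$ active'' to ``$V$ active'' was analyzed in \cite{ZBvL,dHNT} for constant activation rates and in \cite{BdHNT} for time-dependent rates. Borst, den Hollander, Nardi and Sfragara \cite{BdHNS18,BdHNS20} let the rates be powers of the queue lengths, with exponent $\beta$ in $U$ and $\beta'$ in $V$, and took initial queues of order $r$. For $\beta'>\beta+1$, they found the time scale $r^{1\wedge\beta(d^*-1)}$, where the integer $d^*$ is computed from the graph by a greedy algorithm. The network is called subcritical when $\beta(d^*-1)<1$.

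\subsection{User mobility}\label{s12}

When users move, interference constraints come and go. In \cite{S} this is modeled by letting each possible edge flip at rate $\lambda=\lambda(r)$. The main theorem there \cite[Theorem 3.3]{S} assumes $\beta'>\beta+1$ and conditions on an event of typical behavior. It states that the conditional mean transition time has order $1/\lambda$, unless $\lambda$ is of smaller order than $r^{-(1\wedge\beta(d^*-1))}$, in which case the static result applies.

Three questions are left open in \cite{S}: the pre-factor of the mean, the law of the transition time, and the contribution of atypical behavior to the mean. We are not aware of later work on them.

\subsection{Bipartite interference graphs}\label{s13}

We answer the three questions for every initial bipartite graph whenever $r\lambda\to\infty$, passing to subsequences if $\lambda$ is not a power of $r$. Instead of $\beta'>\beta+1$ it suffices that $\beta'>\beta+\alpha$ when $\lambda$ is at least of order $r^{-\alpha}$, with $0\le\alpha<1$. The rescaled transition time converges to the absorption time of an explicit finite Markov chain, and the pre-factor of the unconditional mean is obtained from finite linear systems.

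Two effects appear that are absent from \cite{S}. For very fast dynamics the mean has order $r^{-\beta'}$ rather than $1/\lambda$. For a range of slow dynamics, the limit law is the static one but the pre-factor of the mean can be strictly larger.

When $r\lambda$ stays bounded, we still obtain the limit law for subcritical networks. For the other networks the transition takes place on time scale $r$, and we identify the limit law up to the first time at which a queue in $V$ can run empty.

\section{Model description}

Sections~\ref{s21} and \ref{s22} define the model of \cite{S}. Section~\ref{s23} introduces the limiting processes in which our results are expressed.

\subsection{The static model}\label{s21}

Let $U$ and $V$ be disjoint sets of sizes $M,N\ge1$. A graph $G$ is a subset of $U\times V$, and $\Gamma_G(A)$ is the set of neighbors of a set of nodes $A$. Node $w$ has an activity state $X_w(t)\in\{0,1\}$ and a queue length
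\begin{equation}\label{queue}
Q_w(t)=Q_w(0)+I_w(t)-c\int_0^tX_w(s)\,ds .
\end{equation}
The inputs $I_w$ are independent compound Poisson processes with exponential packet sizes. Their mean rate is $\rho_U\in(0,c)$ in $U$ and $\rho_V\in(0,c)$ in $V$.

Each node has a deactivation clock of rate $1$. As in \cite{BdHNS18}, a node also switches off when its queue hits zero. Each node has an activation clock, of rate $g_U(Q_u)=BQ_u^{\beta}$ for $u\in U$ and $g_V(Q_v)=B'Q_v^{\beta'}$ for $v\in V$, with $B,B',\beta,\beta'>0$. A tick activates an inactive node if it has no active neighbor, and is ignored otherwise. We construct the activation clocks by thinning independent planar Poisson processes.

Unless stated otherwise, $Q_w(0)=\gamma_wr$, where $\gamma_w=\gamma_U>0$ on $U$ and $\gamma_w=\gamma_V>0$ on $V$. Put
\[
a=g_U(\gamma_Ur),\qquad b=g_V(\gamma_Vr),\qquad t_U=\frac{\gamma_U}{c-\rho_U},\qquad t_V=\frac{\gamma_V}{c-\rho_V}.
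\]
A queue that is served without interruption empties at about time $t_Ur$ or $t_Vr$.

\begin{definition}[{\bf Transition time}]
Let $\one_U$ (respectively $\one_V$) be the configuration whose active nodes are exactly those of $U$ (respectively $V$). The transition time is $\tau=\inf\{t\ge0\colon X(t)=\one_V\}$. Unless stated otherwise, $X(0)=\one_U$.
\end{definition}

\subsection{Adding edge dynamics}\label{s22}

The graph starts from an arbitrary $G_0$. Each pair $e\in U\times V$ flips between present and absent at the ticks of its own Poisson clock of rate $\lambda=\lambda(r)>0$. We write $G^e$ for $G$ with $e$ flipped. If an edge appears between two active nodes, then its endpoint in $U$ deactivates. In the proofs we also use the static network, for which $\lambda=0$.

All limits are as $r\to\infty$. We write $f\prec g$ for $f=o(g)$, $f\preceq g$ for $f=O(g)$, and $f\asymp g$ for $f\preceq g\preceq f$. The symbol $\Rightarrow$ denotes convergence in law, and w.h.p.\ means with probability tending to one. The positive constants $C,p,\varepsilon$ do not depend on $r$, and $C,p$ may change from line to line.

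\begin{assumption}[{\bf Rates}]\label{ass}
(i) Either $\beta'>\beta+1$, or there is an $\alpha\in[0,1)$ with $\lambda\succeq r^{-\alpha}$ and $\beta'>\beta+\alpha$.

(ii) The quantities $\lambda/b$, $\lambda r$ and $\lambda a^j$, for integers $j\ge-1$, have limits in $[0,\infty]$.
\end{assumption}

Part (ii) holds if $\lambda$ is a constant times a power of $r$, and it can always be arranged along a subsequence. Part (i) gives $a\prec b$ and
\begin{equation}\label{stick}
Ta/b\to0\qquad\text{whenever } T\preceq\lambda^{-1}\wedge r .
\end{equation}

\subsection{The limiting graph evolution}\label{s23}

\begin{definition}[{\bf Fast chain}]\label{fast}
The fast chain has states $(G,X)$ and parameters $\mu\in[0,\infty)$, $\hat a\in[0,\infty]$, $\hat b\in(0,\infty]$. It follows the rules of the network with flip rate $1$, deactivation rate $\mu$, and constant activation rates $\hat a$ in $U$ and $\hat b$ in $V$. Available activations of infinite rate are performed instantly, one at a time. Those in $V$ have priority, and ties are broken uniformly. The chain is absorbed when $X=\one_V$.
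\end{definition}

For slow dynamics we record the set $A$ of nodes of $V$ that have already activated. The transition also requires all of $U$ to be inactive, including isolated nodes. We encode this with an auxiliary node $*$ such that $\Gamma_G(*)=U$ for every $G$, and we put $V^*=V\cup\{*\}$. The nodes of $\Gamma_G(A)$ are called \emph{covered}, and the other nodes of $U$ are called \emph{free}.

\begin{definition}[{\bf Closure and maximum least degree}]
Fix $G$, an integer $k\ge0$ and a set $P\subseteq U$. A set $A\subseteq V^*$ is \emph{closed} with respect to $P$ if
\[
\big|(\Gamma_G(v)\cap P)\setminus\Gamma_G(A)\big|>k\qquad\text{for all } v\in V^*\setminus A .
\]
The closure $\cl_k(G,A,P)$ is obtained by repeatedly adding a node that violates this inequality. The left side decreases with $A$, so the result is the smallest closed superset of $A$, whatever the order of additions. We let $d^*(G)$ be the least $k$ with $*\in\cl_k(G,\emptyset,U)$, and we write $d^*=d^*(G_0)$.
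\end{definition}

Equivalently, $d^*(G)$ is the least $k$ for which $V^*$ has an ordering $v_1,\dots,v_{N+1}$ such that the sets
\begin{equation}\label{order}
W_i=\Gamma_G(v_i)\setminus\Gamma_G(\{v_1,\dots,v_{i-1}\})
\end{equation}
all have size at most $k$. These sets partition $U$, and a flip moves at most one node from one set to another. Hence
\begin{equation}\label{lip}
d^*(G)\ge1,\qquad d^*(G^e)\le d^*(G)+1 .
\end{equation}
The closure is a reformulation of the greedy algorithm of \cite{BdHNS20}. If no node of $U$ is isolated, then $d^*$ is the maximum least degree used in \cite{BdHNS20,S}.

\begin{definition}[{\bf Slow process}]\label{slow}
The slow process has parameters $\kappa,\theta,\eta\in[0,\infty)$ and $k\in\{0,1,\dots\}$. Its states are $(G,A,q)$, with $A\subseteq V^*$ and $q\in[0,\infty)^U$. Write $F=U\setminus\Gamma_G(A)$ and $P=\{u\colon q_u>0\}$.
\begin{itemize}
\item[(S1)] Each pair flips at rate $\kappa$.
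\item[(S2)] The coordinate $q_u$ increases at speed $\eta\rho_U$ if $u\notin F$, decreases at speed $\eta(c-\rho_U)$ if $u\in F\cap P$, and stays at $0$ if $u\in F\setminus P$.
\item[(S3)] Each $R\subseteq F\cap P$ with $|R|=k+1$ fires at rate
\[
\nu_R(q)=\theta\sum_{u\in R}\ \prod_{w\in R\setminus\{u\}}(\gamma_U/q_w)^{\beta}.
\]
A set $J\subseteq F\setminus P$ is then drawn by including each node independently with probability $\pi=1-\rho_U/c$. Every $v\in V^*$ with $\Gamma_G(v)\cap F\subseteq R\cup J$ joins $A$.
\item[(S4)] At time $0$, and whenever $G$, $A$ or $P$ changes, $A$ is replaced by $\cl_k(G,A,P)$.
\end{itemize}
The process is absorbed when $*\in A$. At most $N+1$ firings have an effect, so the process is well defined even if $\nu_R$ blows up as a coordinate approaches $0$.
\end{definition}

If $\eta=0$ and $q\equiv\gamma_U$, then $(G,A)$ is a finite Markov chain, which we denote by $\mathcal M(\kappa,k,\theta)$. It is absorbed almost surely in the following two cases.
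\begin{itemize}
\item If $\kappa>0$, then deleting all edges and afterwards inserting all edges leads to absorption.
\item If $\kappa=0$, $\theta>0$ and $d^*(G)\le k+1$, then the first node outside $A$ in an optimal ordering \eqref{order} has exactly $k+1$ free neighbors, and so joins at a positive rate.
\end{itemize}
In these cases the mean absorption time $m=m_{\kappa,k,\theta}$ is the unique solution of a finite linear system. Namely, $m(G,A)=m(G,\cl_k(G,A,U))$, $m(G,V^*)=0$, and for closed $A\ne V^*$,
\begin{equation}\label{linear}
\kappa\sum_{e\in U\times V}\big[m(G,A)-m(G^e,A)\big]+(k+1)\theta\sum_R\big[m(G,A)-m(G,A\cup\{v_R\})\big]=1 .
\end{equation}
Here $R$ runs over the distinct sets of size $k+1$ of the form $\Gamma_G(v)\setminus\Gamma_G(A)$ with $v\in V^*$, and $v_R$ is any node that gives $R$.

\section{Main results}

Section~\ref{s31} treats transitions that are completed before the queues change appreciably (Theorems~\ref{main} and \ref{mean}). Section~\ref{s32} treats transitions on time scale $r$ (Theorem~\ref{fluid}). Under Assumption~\ref{ass}, the cases of Theorems~\ref{main} and \ref{fluid} exhaust all speeds and all initial graphs.

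\subsection{Transitions before time scale $r$}\label{s31}

\begin{theorem}[{\bf Limit law and pre-factor for dynamic bipartite graphs}]\label{main}
Suppose that Assumption~\ref{ass} holds. In each of the following cases $\tau/T\Rightarrow S$, where $S$ is a strictly positive phase-type random variable.
\begin{itemize}
\item[{\rm(VFD)}] Very fast dynamics: $\lambda\succ b$. Then $T=1/b$ and
\[
S=\frac{2^M}{N}E_0+\sum_{j=1}^{N-1}\frac{E_j}{j},
\]
where $E_0,\dots,E_{N-1}$ are independent exponential variables of mean $1$.
\item[{\rm(FD/RD)}] Fast or regular dynamics: $1\preceq\lambda\preceq b$. Then $T=1/\lambda$, and $S$ is the absorption time of the fast chain started from $(G_0,\one_U)$, with $(\mu,\hat a,\hat b)=\lim(1/\lambda,a/\lambda,b/\lambda)$.
\item[{\rm(SDc)}] Slow competitive dynamics: $\lambda\to0$, $\lambda\succeq a^{1-d^*}$ and $\lambda\succ1/r$. Let $k\in\{1,\dots,d^*-1\}$ satisfy $a^{k-1}\prec1/\lambda\preceq a^k$, and let $\theta=\lim1/(\lambda a^k)$. Then $T=1/\lambda$, and $S$ is the absorption time of $\mathcal M(1,k,\theta)$ started from $(G_0,\emptyset)$.
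\item[{\rm(SDnc)}] Slow non-competitive dynamics: $\lambda\prec a^{1-d^*}$ and $\beta(d^*-1)<1$. Then $T=a^{d^*-1}$, and $S$ is the absorption time of $\mathcal M(0,d^*-1,1)$ started from $(G_0,\emptyset)$.
\end{itemize}
In the first three cases all moments of $\tau/T$ converge to those of $S$. In particular,
\begin{equation}\label{sharp}
\E[\tau]=\E[S]\,T\,[1+o(1)],\qquad r\to\infty .
\end{equation}
\end{theorem}

In the fourth case \eqref{sharp} can fail. The next theorem gives the correction.

\begin{theorem}[{\bf Mean transition time for non-competitive dynamics}]\label{mean}
In case {\rm(SDnc)} of Theorem~\ref{main}, suppose that $\lambda$ is bounded below by some power of $r$. Then $\E[\tau]\asymp a^{d^*-1}$. Moreover, let $(G_0,A(t))_{t\ge0}$ be the chain that defines $S$.
\begin{itemize}
\item[{\rm(i)}] If $\lambda\succeq a^{-d^*}$ and $\lambda\succ1/r$, then, with $\theta'=\lim1/(\lambda a^{d^*})$,
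\begin{equation}\label{anomalous}
\lim_{r\to\infty}\frac{\E[\tau]}{a^{d^*-1}}=\E[S]+\E\int_0^S\sum_{e\in U\times V}m_{1,d^*,\theta'}\big(G_0^e,A(t)\big)\,dt .
\end{equation}
\item[{\rm(ii)}] If $\lambda\prec r^{-(1\wedge\beta d^*)}$, and either $\beta d^*<1$ or $t_U<t_V$, then \eqref{sharp} holds.
\end{itemize}
\end{theorem}

If $\lambda\succ1/r$ in case (SDnc), then (i) or (ii) applies. The two theorems therefore give the pre-factor for every $\lambda\succ1/r$.

\subsection{Transitions on time scale $r$}\label{s32}

\begin{theorem}[{\bf Limit law on the scale of the queues}]\label{fluid}
Suppose that Assumption~\ref{ass} holds, that $\beta(d^*-1)\ge1$, and that $\lambda r\to\kappa\in[0,\infty)$. Let $k=\lceil1/\beta\rceil$, and let $\theta=1/(B^k\gamma_U)$ if $\beta k=1$ and $\theta=0$ otherwise. Let $S$ be the absorption time of the slow process with these parameters and $\eta=1$, started from $G_0$, $A=\emptyset$ and $q\equiv\gamma_U$. Then
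\begin{equation}\label{trunc}
(\tau/r)\wedge t_V\ \Rightarrow\ S\wedge t_V .
\end{equation}
In addition:
\begin{itemize}
\item[{\rm(i)}] If $\kappa>0$, then $\E[\tau]\asymp r$.
\item[{\rm(ii)}] If $\kappa=0$ and $t_U<t_V$, then $S\le t_U$ and $\tau/r\Rightarrow S$.
\item[{\rm(iii)}] If $\beta(d^*-1)>1$, then $\Prob(S=t_U)\ge e^{-MN\kappa t_U}$.
\end{itemize}
\end{theorem}

\subsection{Discussion and related work}

{\bf Intuition}. A set of $j$ free nodes with long queues becomes jointly inactive at a rate of order $a^{1-j}$. On a time scale $T$ with $a^{k-1}\prec T\preceq a^k$, a node of $V$ with at most $k$ free neighbors therefore activates at once. One with $k+1$ free neighbors activates at a finite, possibly zero, rate. The others must wait for the graph or the queues to change. Thus a node does not have to be disconnected by the dynamics. It only has to be left with $k$ free neighbors.

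The following examples are under Assumption~\ref{ass}.

\begin{example}[{\bf The pre-factor is a step function of the exponent}]
Let $N=1$, let $G_0$ be complete, and let $a^{k-1}\prec1/\lambda\prec a^k\wedge r$ with $1\le k<M$. The degree of the node in $V$ must first fall to $k$, after which the number of absent edges must be brought to at most $k$. Let $C_j$ be the mean time for the degree to go from $j$ to $0$ at unit flip rate. By \cite[Lemma 4.2]{S}, $C_j=\sum_{i=1}^j\sum_{n=0}^{M-i}\frac{(M-i)!\,(i-1)!}{n!\,(M-n)!}$. Theorem~\ref{main} gives
\[
\lambda\,\E[\tau]\to C_M-C_k+(C_{M-k}-C_k)^+ .
\]
For $M=3$ and $\lambda=r^{-\alpha}$ with $\alpha<1$, the limit is $5/3$ if $0<\alpha<\beta$ and $1/3$ if $\beta<\alpha<2\beta$.
\end{example}

\begin{example}[{\bf Same law, different mean}]
Let $M\ge3$ and $\beta(M-1)<1$, and let $G_0$ be the complete graph minus one edge, so that $d^*=M-1$. Take $a^{1-M}\prec\lambda\prec a^{2-M}$. Then $\tau/a^{M-2}$ converges to an exponential variable of mean $1/(M-1)$. In \eqref{anomalous} only the missing edge contributes. It leads to the complete graph, from which the next flip causes absorption, so its term equals $1/(MN)$. Hence
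\[
\E[\tau]=\Big(1+\frac1{MN}\Big)\frac{a^{M-2}}{M-1}\,[1+o(1)] .
\]
The harmful flip has a vanishing probability, of order $\lambda a^{M-2}$, but it costs a time of order $1/\lambda$.
\end{example}

\begin{example}[{\bf The transition can occur after $t_Ur$}]\label{late}
Let $\beta\ge1$, $\lambda=1/r$ and $t_U<t_V$. Take $U=\{u_1,u_2,u_3\}$ and $V=\{v_1,v_2\}$, with $\Gamma_{G_0}(v_1)=\{u_1\}$ and $\Gamma_{G_0}(v_2)=U$. Then $d^*=2$, $k=1$, and $v_1$ joins $A$ at time $0$. With positive probability there are exactly three flips before $t_V$: the edge $u_1v_1$ disappears, $u_2v_1$ appears, and $u_2v_1$ disappears, in the second, fourth and sixth seventh of $[0,t_U]$.

As long as $v_2\notin A$, the coordinates $q_{u_1},q_{u_2}$ then stay bounded away from $0$ until time $t_U+\varepsilon$, and $q_{u_3}$ does so until the third flip. So $v_2$ and $*$ keep at least two free neighbors in $P$, and they join at a bounded rate. Hence $\Prob(S>t_U+\varepsilon)>0$, and \eqref{trunc} gives $\liminf\Prob(\tau>(t_U+\varepsilon)r)>0$ for small $\varepsilon$.
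\end{example}

\noindent{\bf Comparison with \cite{S}}. In the first three cases of Theorem~\ref{main}, uniform integrability shows that \eqref{sharp} is unchanged by conditioning on any event whose probability tends to one. Cases (FD/RD) and (SDc) therefore refine the corresponding orders in \cite[Theorem 3.3]{S}.

Two statements of that theorem need to be amended. The order $1/\lambda$ for fast dynamics fails when $\lambda\succ b$, by case (VFD). The assertion that for $\lambda=1/r$ the transition is complete by time $t_Ur\,[1+o(1)]$ fails in Example~\ref{late}. Neither is restored by conditioning on an event whose probability tends to one.

\medskip
\noindent{\bf Assumptions}. We use \eqref{stick} to ensure that an activated node of $V$ keeps its neighbors blocked. This also requires its queue to be long, which is the reason for the truncation in \eqref{trunc}. Once queues have emptied, fluid limits of queue-based protocols can be random and oscillatory \cite{GBW}, and we do not describe the law beyond $t_Vr$.

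\medskip
\noindent{\bf Related work}. The greedy removal of nodes and the principle that activations in $V$ persist come from \cite{BdHNS20}. The nucleation rate $ja^{1-j}$ for $j$ neighbors and its time-dependent version appear in \cite{dHNT,BdHNT,BdHNS18}. The competition between nucleation and edge flips, and the phase-type law of a single disconnection time, are due to \cite{S}. General reduction schemes for finite multi-scale Markov chains \cite{BL,LX} are close in spirit to Section~\ref{s23}, but they do not cover rates driven by queues. Mixing times of spin systems on large graphs with flipping edges are studied in \cite{SV}. Our proofs do not rely on the transition time theorems in these papers.

\section{The edge dynamics}

The goals of this section are Proposition~\ref{limit}, which gives convergence to the slow process, and Proposition~\ref{moments}, which bounds all moments of $\tau$ without conditioning.

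\subsection{Blocking}

\begin{lemma}[{\bf Persistence of an activation}]\label{persist}
Suppose that $v\in V$ has no active neighbor at a stopping time $\chi$. Let $\zeta$ be a stopping time such that $g_V(Q_v)\ge\underline b>0$ and $\max_ug_U(Q_u)\le\bar a$ on $[\chi,\zeta)$. Call a \emph{fault} any tick after $\chi$, of an edge clock or of an activation clock in $U$, that occurs while $v$ is inactive. For $s>0$, let $\Delta$ be the time that $v$ spends inactive between $\chi$ and the earliest of $\chi+s$, $\zeta$ and the first fault. Then, conditionally on the past at time $\chi$,
\[
\E[\Delta]\le\frac{1+s}{\underline b},\qquad
\Prob\big(\text{a fault occurs before }(\chi+s)\wedge\zeta\big)\le\frac{(1+s)(M\bar a+MN\lambda)}{\underline b}.
\]
\end{lemma}

\begin{proof}
While $v$ is active it has no active neighbor. While it is inactive, it can acquire one only through a fault. So before the first fault, $v$ activates at rate at least $\underline b$ whenever it is inactive. Its number of activations is at most one more than the number of ticks of its deactivation clock. Taking expectations gives $\underline b\,\E[\Delta]\le1+s$. Faults occur at rate at most $M\bar a+MN\lambda$ during the time counted by $\Delta$, which gives the second bound.
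\end{proof}

\begin{definition}[{\bf Ideal network}]
The ideal network has states $(G,A,X_U,Q_U)$ with $A\subseteq V^*$. Edges flip at rate $\lambda$. Covered nodes are kept inactive and continue to receive input. Free nodes evolve as if they had no neighbors. A node of $V^*$ joins $A$ forever as soon as it has no active neighbor, possibly at time $0$. We denote by $\hat\tau$ the time at which $*$ joins.
\end{definition}

\begin{lemma}[{\bf Comparison}]\label{compare}
Let $0\le\lambda\le1$, $T\ge1$ and $Ta/b\to0$, and fix $t>0$. Start the network from any sequence of states such that w.h.p.\ $\min_vQ_v\ge\varepsilon r$ and $\max_uQ_u\le r/\varepsilon$ on $[0,Tt]$. Run the ideal network with the same clocks and inputs, from the same $(G,X_U,Q_U)$, with $A$ the set of active nodes of $V$.

Then w.h.p.\ the two networks have the same $(G,X_U,Q_U)$ up to time $\hat\tau\wedge Tt$. The time before $\hat\tau\wedge Tt$ during which the set of active nodes of $V$ differs from $A$ is $o(T)$ in probability, and so is $\tau\wedge Tt-\hat\tau\wedge Tt$.
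\end{lemma}

\begin{proof}
Apply Lemma~\ref{persist} to each $v\in V$ at the first time $\chi_v$ at which it has no active neighbor. W.h.p.\ there is no fault before $Tt$, and the inactive times add up to $O(T/b)$ in probability. Without faults, just before each tick of an edge clock or of an activation clock in $U$, the active nodes of $V$ are exactly those whose time $\chi_v$ has passed. By induction over the ticks, each tick up to $\hat\tau\wedge Tt$ has the same effect in both networks.

In particular, on $\{\hat\tau\le Tt\}$ the time $\hat\tau$ is the first at which all of $U$ is inactive. From then on, in the absence of faults, no node of $U$ activates until all of $V$ is active. So $\tau\wedge Tt-\hat\tau\wedge Tt$ is nonnegative and at most the sum of the inactive times.
\end{proof}

\subsection{Free nodes}

\begin{lemma}[{\bf An isolated node}]\label{isolated}
Let $(X,Q)$ describe a node of $U$ without neighbors, and let $H$ be the first time at which $Q=0$.
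\begin{itemize}
\item[{\rm(i)}] If $Q(0)/r\to q\ge0$, then in probability $H/r\to q/(c-\rho_U)$ and $Q(rt)/r\to(q-(c-\rho_U)t)^+$, uniformly for bounded $t$.
\item[{\rm(ii)}] Let $Q(0)=0$. As $s_1$ and the differences $s_{i+1}-s_i$ tend to infinity, the paths $(X(s_i+s))_{0\le s\le1}$, $1\le i\le n$, converge jointly in total variation to independent copies of a stationary process. This process equals $0$ at a given time with probability $\pi=1-\rho_U/c$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<c-\rho_U$ and choose $y$ with $g_U(y)\ge c/\varepsilon$. Before $H$, the drift of $Q+\varepsilon(1-X)$ is at most $-(c-\rho_U-\varepsilon)$ when $Q>y$, and it is always at most $\rho_U$. Dynkin's formula gives
\[
(c-\rho_U-\varepsilon)\,\E[H]\le Q(0)+\varepsilon+c\,\E\int_0^H\one\{Q(s)\le y\}\,ds .
\]
From any state with $Q\le y$, the queue empties within a fixed time with probability bounded below. Indeed, it suffices that a packet of size in $[c+1,c+2]$ arrives during $[0,1]$, that the node is active at some time in $[1,2]$, and that no other packet or deactivation tick occurs before time $3+(y+2)/c$. The last expectation is therefore bounded, and
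\begin{equation}\label{EH}
\E[H]\le\frac{Q(0)+C_\varepsilon}{c-\rho_U-\varepsilon}.
\end{equation}

By \eqref{queue} and the law of large numbers, $H/r\ge q/(c-\rho_U)-o(1)$ in probability. Together with \eqref{EH}, for arbitrary $\varepsilon$, this gives the limit of $H/r$. Evaluating \eqref{queue} at $H$ then shows that the inactive time before $H$ is $o(r)$. This gives the limit of $Q$ up to time $H$.

The node regenerates each time its queue empties. The cycle length has finite mean by \eqref{EH}, and it has a density because a cycle begins with an exponential wait for a packet. The longest cycle started within time $O(r)$ after $H$ has length $o(r)$ in probability. During a cycle $Q$ is at most $c$ times the cycle length. This completes (i).

A regenerative process whose cycle length has a density and finite mean converges in total variation, under time shifts, to its stationary version \cite[Chapter VI]{A}. Asymptotic independence follows because the wait for the first regeneration after $s_i+1$ is tight. Finally, $Q(t)/t\to0$ and \eqref{queue} show that the long-run fraction of active time is $\rho_U/c$.
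\end{proof}

We next fix a time scale $T=T(r)\ge1$ and an integer $k\ge0$ such that
\begin{equation}\label{scale}
T/r\to\eta<\infty,\qquad Ta^{1-k}\to\infty,\qquad Ta^{-k}\to\theta<\infty .
\end{equation}
Consider a set $F\subseteq U$ of independent isolated nodes with arbitrary initial activity. Suppose that $Q_u(0)/r\to q_u\ge0$, with $q_u>0$ if $\eta=0$. Put $q_u(s)=(q_u-\eta(c-\rho_U)s)^+$, and let $t_u\in[0,\infty]$ be its first zero. Define
\[
P(s)=\{u\in F\colon s<t_u\},\qquad O(s)=\{u\in F\colon X_u(Ts)=0\},\qquad D=\{0\}\cup\{t_u\colon t_u<\infty\}.
\]
We call $s$ \emph{exceptional} if $|O(s)\cap P(s)|>k$. For $L,\delta>0$, let $\Theta_\delta$ be the set of points of $[0,L]$ at distance at least $\delta$ from $D$.

Let $\Pi$ be the following Poisson process of triples $(s,R,J)$. For $R\subseteq P(s)$ with $|R|=k+1$, points have intensity $\nu_R(q(s))\,ds$. The mark $J$ contains each node of $F\setminus P(s)$ independently with probability $\pi$.

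\begin{lemma}[{\bf Joint inactivity}]\label{joint}
In this setting the following hold.
\begin{itemize}
\item[{\rm(a)}] For each $t>0$, w.h.p.\ $O(t)\cap P(t)=\emptyset$.
\item[{\rm(b)}] W.h.p.\ the exceptional times in $\Theta_\delta$ form intervals of vanishing total length, on each of which $O$ is constant. Their left endpoints, marked with the values of $O$, converge in law to the points $(s,R\cup J)$ of $\Pi$ with $s\in\Theta_\delta$.
\item[{\rm(c)}] Let $t\in D$, and if $t=0$ assume that $|O(0)\cap P(0)|\le k$. For small $\delta$, the probability that $|O(s)\cap P(t)|>k$ for some $s\ge0$ with $|s-t|\le\delta$ is at most $C\delta+o(1)$, with $C$ independent of $\delta$.
\item[{\rm(d)}] If $W\subseteq F$, $|W\cap P(t)|\le k$ and $t'>t$, then w.h.p.\ $W\subseteq O(s)$ for some $s\in(t,t')$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\phi_u(s)=(q_u(s)/\gamma_U)^\beta$, and let $g_u(s)$ be the activation rate of $u$ at time $Ts$. On a fixed compact subinterval of $[0,t_u)$, Lemma~\ref{isolated}(i) gives $|g_u/(a\phi_u)-1|\le\varepsilon_r$ w.h.p., for some $\varepsilon_r\to0$. If this bound is violated, then for the rest of that interval we let $u$ ignore its queue and activate at rate $a\phi_u$. This changes the process on an event of vanishing probability, so we may assume that the bound always holds.

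The probability $f$ that $u$ is inactive then satisfies $f'\le1-(a/C)f$ in unscaled time. At time $Tt$ it is at most $e^{-aTt/C}+C/a$, which proves (a).

\smallskip
\emph{Step 1: occupation times.} For $W\subseteq P(t)$ let $\ell_W(t)=T\int_0^t\one\{W\subseteq O(s)\}\,ds$. The number of entries into the event $\{W\subseteq O\}$ has compensator $\sum_{u\in W}(\ell_{W\setminus u}-\ell_W)$. Subtracting exits from entries, we get
\begin{equation}\label{flux}
\one\{W\subseteq O(t)\}-\one\{W\subseteq O(0)\}=\sum_{u\in W}\ell_{W\setminus u}(t)-\int_0^t\sum_{u\in W}(1+g_u)\,d\ell_W+Y_W(t),
\end{equation}
where $Y_W$ is a martingale. Taking expectations and using induction from $\ell_\emptyset(t)=Tt$ gives
\begin{equation}\label{occ1}
\E[\ell_W(t)]\le C\big(a^{-1}+Ta^{-|W|}\big).
\end{equation}
The second moment of $Y_W(t)$ is the expected number of entries and exits. These alternate, so it is at most $C(1+Ta^{1-|W|})$.

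We claim that, in probability,
\begin{equation}\label{occ2}
\frac{a^{|W|}}{T}\,\ell_W(t)\to\int_0^t\prod_{u\in W}\phi_u(s)^{-1}\,ds\qquad\text{if }|W|\le k .
\end{equation}
This is trivial for $W=\emptyset$. For $1\le|W|\le k$, divide \eqref{flux} by $Ta^{1-|W|}\to\infty$. The left side and the martingale vanish in the limit. By induction, for each $t$ with $W\subseteq P(t)$,
\[
\int_0^t\Big(\sum_{u\in W}\phi_u\Big)\frac{a^{|W|}}T\,d\ell_W\to\int_0^t\Big(\sum_{u\in W}\phi_u\Big)\prod_{u\in W}\phi_u^{-1}\,ds .
\]
Since $\sum_u\phi_u$ is continuous and positive, \eqref{occ2} follows.

By \eqref{occ1} and \eqref{scale}, $\E[\ell_R(t)]\to0$ when $|R|=k+1$. So the exceptional times in $\Theta_\delta$ have vanishing total length even in unscaled time. It also follows that the expected number of entries into $\{W\subseteq O\}$ tends to $0$ when $|W|=k+2$. Apply (a) at the left endpoints of the components of $\Theta_\delta$. We conclude that w.h.p.\ $|O\cap P|\le k+1$ throughout $\Theta_\delta$, and that each exceptional interval begins with a deactivation.

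\smallskip
\emph{Step 2: Poisson limit.} We use the compensator method of Brown \cite{B}. For $|R|=k+1$, let $\Pi_R^r$ count the times in $\Theta_\delta$ at which a deactivation turns $O\cap P$ into $R$. These processes have no common jumps. On a component of $\Theta_\delta$ where $R\subseteq P$, the compensator $\Lambda_R$ has density $T\sum_{u\in R}\one\{O\cap P=R\setminus u\}$. Its increments differ from those of $\sum_{u\in R}\ell_{R\setminus u}$ by at most a finite sum of terms $\ell_W$ with $|W|=k+1$. By \eqref{scale} and \eqref{occ2}, they converge in probability to the increments of $\int\nu_R(q(s))\,ds$.

For continuous $f_R\ge0$, the process
\[
\exp\Big(-\sum_R\int f_R\,d\Pi^r_R+\sum_R\int(1-e^{-f_R})\,d\Lambda_R\Big)
\]
is a local martingale. It is bounded if we stop it when $\sum_R\Lambda_R$ exceeds its limiting total mass by $1$, which w.h.p.\ does not happen. Taking expectations shows that the joint Laplace functional of the $\Pi^r_R$ converges to that of independent Poisson processes with intensities $\nu_R(q(s))$.

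\smallskip
\emph{Step 3: marks.} There are no marks if $\eta=0$, so let $\eta>0$. Let $H_u$ be the time at which the queue of $u$ first empties, so that $H_u/T\to t_u$. Let $\mathcal H$ be generated by the paths of all nodes, each stopped at its own $H_u$. The paths $X_u(H_u+\cdot)$ are independent of each other and of $\mathcal H$.

W.h.p.\ the points $(s,R)$ of Step 2 and their exceptional intervals are determined by $\mathcal H$. In unscaled time, the points are at diverging distances from each other and from the times $H_u$ with $u\notin P(s)$. By Lemma~\ref{isolated}(ii), the sets $O(s)\setminus P(s)$ converge to independent marks with the law of $J$. They are w.h.p.\ constant on the exceptional intervals, whose unscaled lengths vanish. This proves (b).

\smallskip
\emph{Step 4: proof of (c) and (d).} For (c), w.h.p.\ $|O\cap P(t)|\le k$ at the start of the window, by (a) or by assumption. For $R\subseteq P(t)$ with $|R|=k+1$, the function $\nu_R(q(\cdot))$ is bounded near $t$. By \eqref{occ2}, the compensator of the entries into $\{R\subseteq O\}$ during the window is w.h.p.\ below $C\delta$. Stopping it at that level shows that an entry has probability at most $C\delta+o(1)$.

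For (d), choose $n$ disjoint closed subintervals of $(t,t')$ on which $P=P(t)$. By \eqref{occ2}, w.h.p.\ each contains a first time at which $W\cap P(t)\subseteq O$. As in Step 3, the states of the nodes of $W\setminus P(t)$ at these times are asymptotically independent, each being inactive with probability $\pi$. So (d) fails with probability at most $(1-\pi^M)^n+o(1)$, and $n$ is arbitrary.
\end{proof}

\subsection{Nucleation vs.\ dynamics}

\begin{proposition}[{\bf Convergence to the slow process}]\label{limit}
Suppose that \eqref{scale} holds, that $0\le\lambda\le1$, $Ta/b\to0$ and $\lambda T\to\kappa<\infty$, and that $k\ge1$ if $\kappa>0$. Start the network from a graph $G$ and a set $A$ of active nodes in $V$, with at most $k$ inactive free nodes and with $Q_w(0)/r\to\gamma_w$ for all $w$. Let $S$ be the absorption time of the slow process started from $G$, $A$ and $q\equiv\gamma_U$. Then
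\[
(\tau/T)\wedge t\Rightarrow S\wedge t\qquad\text{for every $t>0$ with }\eta t<t_V .
\]
Write $A^r(t)$ for the set $A$ of the ideal network at time $Tt$, and $A(t)$ for that of the slow process. If $\lambda=0$ and $\eta=0$, then for every $t>0$ also $A^r(t)\Rightarrow A(t)$, and w.h.p.\ all free nodes of the ideal network are active at time $Tt$.
\end{proposition}

\begin{proof}
By \eqref{queue} and the law of large numbers, the hypothesis of Lemma~\ref{compare} holds when $\eta t<t_V$. It therefore suffices to treat the ideal network.

Call a sequence of its initial states \emph{admissible with limit} $(G,A,q)$ if three conditions hold: the graph is $G$ and the set is $A$; $Q_U(0)/r\to q$, with $q\equiv\gamma_U$ if $\eta=0$; and at most $k$ free nodes with $q_u>0$ are inactive. We prove convergence from every admissible sequence.

\smallskip
\emph{Step 1: no flips.} Suppress the flips, and let $F$ be the initial set of free nodes. Run isolated copies of these nodes with the same clocks and inputs, and use the notation of Lemma~\ref{joint} for the copies. Each copy agrees with its original until the original is covered. Hence $v$ joins $A^r$ at the first time $s$ with
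\begin{equation}\label{rule}
\Gamma_G(v)\setminus\Gamma_G(A^r(s-))\subseteq O(s).
\end{equation}
The slow process without flips is obtained from $\Pi$ by applying the same rule with $R\cup J$ in place of $O(s)$ at each point $(s,R,J)$, and by keeping $A(s)$ closed with respect to $P(s)$. Points whose set $R$ contains a covered node have no effect, because $A(s-)$ is closed.

Fix $L>0$ with $L\notin D$, and let $2\delta$ be smaller than all gaps in $D\cup\{L\}$. By Lemma~\ref{joint} and Skorokhod's representation theorem, we can couple the copies with $\Pi$ so that the following hold outside an event of probability $C\delta+o(1)$.
\begin{itemize}
\item The exceptional intervals in $\Theta_\delta$ shrink to the points of $\Pi$ and carry the same sets $R\cup J$.
\item Within distance $\delta$ of any $t\in D\cap[0,L]$ we have $|O\cap P(t)|\le k$, and $\Pi$ has no point there with $R\subseteq P(t)$.
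\item The conclusion of Lemma~\ref{joint}(d) holds in every cell of a deterministic grid, for all sets $W$ to which it applies. The grid is so fine that $2(N+2)$ cells are shorter than $\delta$ and than all gaps between the points of $\Pi$ in $\Theta_\delta$ and the boundary points of $\Theta_\delta$.
\end{itemize}
We use two consequences of \eqref{rule}.
\begin{itemize}
\item[(1)] If $A^r\subseteq Z$ and $Z$ is closed with respect to $P(t)$, then $A^r$ can leave $Z$ only at a time $s$ with $|O(s)\cap P(t)|>k$.
\item[(2)] Within $N+2$ cells after any time $t$, the set $A^r$ contains $\cl_k(G,A^r(t),P(t))$. Indeed, $P(\cdot)$ decreases, so each full cell completes at least one further step of the closure.
\end{itemize}

We now compare $A^r$ and $A$ in chronological order. Suppose that they agree just before the $\delta$-window around a point $t\in D$. Let $Z$ be the closure of their common value with respect to $P(t)$. By (1), $A^r$ stays inside $Z$ during the window. So does $A$: throughout the window $P(s)\supseteq P(t)$, so $Z$ is closed with respect to $P(s)$, and a point of $\Pi$ leading out of $Z$ would have $R\subseteq P(t)$. By (2) and (S4), both sets equal $Z$ at the end of the window.

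Inside $\Theta_\delta$, a common closed value is kept until the next exceptional interval, by (1). On that interval the same nodes join $A^r$ as join $A$ at the corresponding point of $\Pi$, before the closure is taken. By (1) and (2), $A^r$ then reaches the same closure and stays there.

Thus $A^r(L)=A(L)$, and the joining times in $[0,L]$ differ by at most $2\delta$. Letting $\delta\downarrow0$, we find that $A^r(L)$ and the joining times, truncated at $L$, converge jointly in law.

Each queue follows its isolated copy until the node is covered, and follows its input afterwards. By Lemma~\ref{isolated}(i) and the law of large numbers, $Q_U(TL)/r$ converges jointly with the joining times to the value prescribed by (S2). By Lemma~\ref{joint}(a), w.h.p.\ every free node with a positive limiting queue is active at time $TL$. This also proves the last assertion of the proposition.

\smallskip
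\emph{Step 2: flips.} If $\kappa=0$, then w.h.p.\ no flip occurs before $Tt$, and we are done. Let $\kappa>0$. The first flip concerns a uniform pair and is independent of the evolution in Step 1. Its rescaled time $L$ converges in total variation to an exponential variable of rate $MN\kappa$, which almost surely avoids $D$.

By Step 1, the time $L$, the joining times and the rescaled state just before the flip converge jointly in law. The flip frees at most one node, and $k\ge1$. Hence, in a Skorokhod representation, the states just after the flip almost surely form an admissible sequence for large $r$, unless absorption has occurred. Nodes that join because of the flip are counted at time $0$ of the next period. By the strong Markov property and bounded convergence, the argument can be repeated for any fixed number of flips. The number of flips before $Tt$ is tight, and the claim follows.
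\end{proof}

\subsection{Atypical behavior}

Let $\mathcal K_r$ be the set of states of the network with $\gamma_wr/2\le Q_w\le2\gamma_wr$ for all $w$. The graph and the feasible activity configuration are arbitrary.

\begin{proposition}[{\bf Moment bounds}]\label{moments}
Suppose that Assumption~\ref{ass} holds, and put $s=\lambda^{-1}+b^{-1}$. For every $n\ge1$ there is a constant $C_n$ such that $\sup_{z\in\mathcal K_r}\E_z[\tau^n]\le C_ns^n$ for large $r$.
\end{proposition}

\begin{proof}
Fix $v_1\in V$ and put $K=MN+M$.

\smallskip
\emph{Step 1: a bound from every state.} Let $t>0$, and suppose that $Q_v(0)\ge y+3ct$ for all $v\in V$, where $y>0$. We claim that
\begin{equation}\label{attempt}
\Prob(\tau\le3t)\ge e^{-3Nt}\big(1-e^{-g_V(y)t}\big)^N\Big(\frac{1-e^{-2\lambda t}}2\Big)^{K}.
\end{equation}
On $[0,3t]$ the activation clock of each $v$ contains an independent Poisson clock of rate $g_V(y)$. We require three things: no deactivation clock in $V$ ticks; each of these Poisson clocks ticks in $[t,2t]$ and finds its node isolated at the first such tick; and $v_1$ is adjacent to all of $U$ at time $3t$. Then $X(3t)=\one_V$. Over a time of at least $t$, an edge reaches either of its states with probability at least $(1-e^{-2\lambda t})/2$. This gives \eqref{attempt}.

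From any state, with probability bounded below, every $v$ receives a packet larger than $4c+1$ during $[0,1]$. Then \eqref{attempt} applies at time $1$ with $t=y=1$. So $\Prob_z(\tau\le4)\ge p(\lambda\wedge1)^K$ for all states $z$, and hence
\begin{equation}\label{crude}
\sup_z\E_z[\tau^n]\le C_n(\lambda\wedge1)^{-Kn}.
\end{equation}

\smallskip
\emph{Step 2: reduction to a tail bound.} Choose $\delta>0$ with $1+\beta(1+\delta)<\beta'$ if $\beta'>\beta+1$, and with $\alpha(1+\delta)<1$ otherwise. Put $\varepsilon=\gamma_V/(4c)$ and $L=\varepsilon r\vee s^{1+\delta}$. We will show that
\begin{equation}\label{tail}
\Prob_z(\tau>t)\le Ce^{-pt/s},\qquad t\le L,\quad z\in\mathcal K_r .
\end{equation}
This bounds $\E_z[(\tau\wedge L)^n]$ by $C_ns^n$. Put $x=L/s\ge s^\delta$. Then \eqref{crude} and the Markov property give
\[
\E_z[\tau^n;\tau>L]\le C_ne^{-px}\big(L+(\lambda\wedge1)^{-K}\big)^n\le C_ns^ne^{-px}\big(x+x^{K/\delta}\big)^n\le C_ns^n .
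\]
So it remains to prove \eqref{tail}. Note that $Q_v\ge\gamma_Vr/4$ for all $v\in V$ up to time $\varepsilon r$.

If $\lambda\succeq1$, then $s$ is bounded and $L=\varepsilon r$. The right side of \eqref{attempt}, with $t=s$ and $y=\gamma_Vr/4$, is bounded below. Applying it to successive blocks of length $3s$ gives \eqref{tail}.

\smallskip
\emph{Step 3: slow dynamics.} Let $\lambda\to0$, so that $s\sim1/\lambda$. Let $\zeta$ be the first time at which a queue in $U$ exceeds $C_0L$. For large $C_0$, a Chernoff bound for the inputs gives $\Prob_z(\zeta\le L)\le Me^{-L}$. Put $y=\gamma_Vr/4$ if $L=\varepsilon r$, and $y=s$ otherwise. Then
\begin{equation}\label{small}
s\,g_U(C_0L)/g_V(y)\to0 .
\end{equation}
In the first case this follows from \eqref{stick}. For large $r$ the second case occurs only if $\beta'>\beta+1$, and then it follows from the choice of $\delta$.

Call a time \emph{good} if the graph is the star $U\times\{v_1\}$, node $v_1$ is active, and $Q_{v_1}\ge3c$. From a good time, $\one_V$ is reached within two time units with probability bounded below. Indeed, it suffices that no edge clock and no deactivation clock in $V$ ticks, and that every other node of $V$ receives a packet larger than $3c$ in the first unit and an activation tick in the second.

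Choose a constant $j$ so large that w.h.p.\ the packets larger than $3c$ that reach $v_1$ in an interval of length $js$ have total size at least $(3c+1)s$. Consider a block of length $(j+5)s$ inside $[0,L]$, and measure time from its start. Whatever the past, the following edge history has probability bounded below:
\begin{itemize}
\item the graph is the star throughout $[s,(j+1)s]$;
\item it is empty at time $(j+2)s$;
\item it is the star throughout $[(j+3)s,(j+4)s]$.
\end{itemize}
Suppose that this history occurs and that the first interval contains no good time. Then $v_1$ is not served in that interval after the first packet larger than $3c$. So, outside an event of probability $o(1)$, its queue is at least $(3c+1)s$ at time $(j+1)s$. It follows that $Q_{v_1}\ge y$ on $[(j+2)s,(j+4)s]$.

Apply Lemma~\ref{persist} at time $(j+2)s$, on the event that the graph is then empty, stopping at $\zeta$ or when $Q_{v_1}$ falls below $y$. We do not condition on later flips. By \eqref{small}, outside a further event of probability $o(1)$, either $\zeta$ has occurred by time $(j+4)s$, or $v_1$ is inactive for less than $s$ time units in $[(j+2)s,(j+4)s]$. In the latter case the last star interval contains a good time.

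Thus, uniformly in the past, $\tau\wedge\zeta$ occurs by the end of each block with probability bounded below. Together with the bound on $\Prob_z(\zeta\le L)$, this proves \eqref{tail}.
\end{proof}

\section{Proofs of the main results}

We first prove Theorems~\ref{main} and \ref{mean}, and then Theorem~\ref{fluid}. In every application of Proposition~\ref{limit} below, the time scale is $O(\lambda^{-1}\wedge r)$, so its hypothesis $Ta/b\to0$ follows from \eqref{stick}.

\subsection{Proofs for transitions before time scale $r$}

\begin{proof}[Proof of Theorem~\ref{main}]
We prove convergence in law case by case.

\smallskip
(VFD) Fix $t$. W.h.p., during $[0,t/b]$ no deactivation clock and no activation clock in $U$ ticks, and the activation clocks in $V$ coincide with independent Poisson clocks of rate $b$. The gaps between their ticks are of larger order than $1/\lambda$ in probability. So the graphs seen at these ticks converge in total variation to independent uniform graphs. Also, w.h.p.\ every edge is present at some moment within time $(\lambda b)^{-1/2}\prec1/b$ after each tick.

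Until the first activation in $V$, all of $U$ is active, and a tick succeeds exactly when its node is isolated. In units of $1/b$, the first success time therefore converges to an exponential variable of rate $N2^{-M}$. The activated node then switches off all of $U$ within time $o(1/b)$. Each of the other $N-1$ nodes activates at its next tick. The maximum of $N-1$ independent standard exponential variables has the law of $\sum_{j=1}^{N-1}E_j/j$, which gives the claim.

\smallskip
(FD/RD) Fix $t$. Since $t/\lambda$ is bounded, w.h.p.\ all queues stay within $\sqrt r$ of their initial values on $[0,t/\lambda]$. As long as they do, the rates of the available moves of $(G,X)$, divided by $\lambda$, are $1$ for a flip, $1/\lambda$ for a deactivation, and $(1+o(1))a/\lambda$ or $(1+o(1))b/\lambda$ for an activation. The errors are uniform in the past. Since $a\prec b$, from each state the rescaled holding time and the next state converge jointly to those of the fast chain. By induction, the same holds for any fixed number of jumps, up to time $t$.

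The jump chain of the fast chain can reach $\one_V$ from every state: remove all edges, let all of $V$ activate, and then insert all edges. The instantaneous moves along the way are activations, so they are finite in number and do not deactivate any node of $V$. Hence absorption occurs after an almost surely finite number of jumps, and $\lambda\tau\Rightarrow S$. A flip or a deactivation must precede absorption, so $S>0$.

\smallskip
(SDc) Apply Proposition~\ref{limit} with $T=1/\lambda$, $\kappa=1$ and $\eta=0$.

\smallskip
(SDnc) Apply Proposition~\ref{limit} with $T=a^{d^*-1}$, $k=d^*-1$, $\theta=1$ and $\kappa=\eta=0$.

\smallskip
In the last two cases $S$ is finite by Section~\ref{s23}, and $S>0$ because $k<d^*$. In all cases $S$ is the absorption time of a finite chain, so it is of phase type. In the first three cases $T\asymp\lambda^{-1}+b^{-1}$, and Proposition~\ref{moments} gives the convergence of all moments.
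\end{proof}

\begin{proof}[Proof of Theorem~\ref{mean}]
Put $d=d^*$ and $T=a^{d-1}$, so that $r/T$ grows like a positive power of $r$. Let $Z^0$ be the static network on $G_0$, with transition time $\tau^0$. The dynamic network coincides with $Z^0$ until the first flip. That flip concerns a uniform pair and occurs at an independent exponential time $\sigma$ of rate $MN\lambda$.

Let $\zeta$ be the minimum of $\varepsilon r$ and the exit time of $Z^0$ from $\mathcal K_r$. For small $\varepsilon$, a Chernoff bound gives $\Prob(\zeta<\varepsilon r)\le Ce^{-pr}$.

\smallskip
\emph{Step 1: the static tail.} We claim that $\Prob_z(\tau^0\le(N+2)T)\ge p$ for large $r$ and all $z\in\mathcal K_r$ with graph $G_0$. If not, there is a sequence of such states along which this probability tends to $0$, the activity configuration is constant, and $Q_U/r$ converges.

Take an ordering \eqref{order} with $|W_i|\le d$, and let $F$ be the initial set of free nodes. Apply Lemma~\ref{joint}(b) and (d) with $k=d-1$, $\theta=1$ and $\eta=0$. With probability bounded away from $0$, for each $i\le N+1$ there is an $s\in(i-\frac12,i)$ with $W_i\cap F\subseteq O(s)$. By \eqref{rule} and induction, $v_i$ then joins by time $iT$, so $\hat\tau\le(N+1)T$. Lemma~\ref{compare} gives a contradiction.

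By the Markov property, the claim yields
\begin{equation}\label{statictail}
\Prob(\tau^0\wedge\zeta>Tt)\le Ce^{-pt}\quad(t\ge0),\qquad \Prob(\zeta\le\tau^0)\le Ce^{-pr/T}.
\end{equation}

\smallskip
\emph{Step 2: decomposition at the first flip.} Let $h(z)=\E_z[\tau]$ for the dynamic network, and let $z^e$ be the state obtained from $z$ by a flip of $e$. Split $\tau$ at the time $\tau^0\wedge\zeta\wedge\sigma$. If this minimum is $\tau^0$, no time remains. If it is $\zeta$, then by the Cauchy--Schwarz inequality, Proposition~\ref{moments} and \eqref{statictail}, the remaining time contributes at most $C\lambda^{-1}e^{-pr/(2T)}$ to the mean. This tends to $0$ because $1/\lambda$ is at most a power of $r$. Integrating over $\sigma$, we obtain
\begin{equation}\label{firstflip}
\frac{\E[\tau]}T=\int_0^\infty e^{-MN\lambda Tt}\,\E\Big[\one\{\tau^0\wedge\zeta>Tt\}\Big(1+\sum_e\lambda\,h\big(Z^0(Tt)^e\big)\Big)\Big]dt+o(1).
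\end{equation}
Proposition~\ref{moments} gives $\lambda h\le C$ on $\mathcal K_r$. By \eqref{statictail} the integrand is at most $Ce^{-pt}$, so $\E[\tau]\preceq T$. The reverse bound follows from $\tau/T\Rightarrow S>0$.

\smallskip
\emph{Step 3: the cost of a flip.} Let $z_r$ be any sequence of states with graph $G_0$, a fixed set $A$ of active nodes in $V$, all free nodes active, and $Q_w/r\to\gamma_w$. In $z_r^e$ at most one free node is inactive. So Proposition~\ref{limit} applies from $z_r^e$ with $k=d\ge1$. Moreover, $\lambda\tau$ is uniformly integrable from these states, by Proposition~\ref{moments}.

In case (i), use the time scale $1/\lambda$, for which $\kappa=1$, $\theta=\theta'$ and $\eta=0$. This gives $\lambda h(z_r^e)\to m_{1,d,\theta'}(G_0^e,A)$.

In case (ii) with $\beta d<1$, use the time scale $a^d$, for which $\kappa=\eta=0$ and $\theta=1$. By \eqref{lip} the limiting chain is absorbed, so $\tau/a^d$ is tight. In case (ii) with $\beta d\ge1$ and $t_U<t_V$, use the time scale $r$, for which $\kappa=0$ and $\eta=1$. All free nodes of the slow process have $q_u=0$ at time $t_U$, so it is absorbed by time $t_U<t_V$, and $\tau/r$ is tight. In both situations $\lambda\tau\to0$ in probability, and hence $\lambda h(z_r^e)\to0$.

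\smallskip
\emph{Step 4: conclusion.} Restrict \eqref{firstflip} to a bounded range of $t$, and apply Lemma~\ref{compare} and the last assertion of Proposition~\ref{limit} to $Z^0$. Outside a set of vanishing $dt\otimes\Prob$-measure, the indicator in \eqref{firstflip} equals $\one\{*\notin A^r(t)\}$, and when it equals $1$ the state $Z^0(Tt)$ is of the kind treated in Step 3, with $A=A^r(t)$. Since $A^r(t)\Rightarrow A(t)$ and $\lambda T\to0$, the bound $Ce^{-pt}$ lets us pass to the limit in \eqref{firstflip}. This gives (i) and (ii).
\end{proof}

\subsection{Proof for transitions on time scale $r$}

\begin{proof}[Proof of Theorem~\ref{fluid}]
The scale $T=r$ satisfies \eqref{scale} with $\eta=1$ and with the stated $k\ge1$ and $\theta$. Proposition~\ref{limit} gives $(\tau/r)\wedge t\Rightarrow S\wedge t$ for all $t<t_V$. Letting $t\uparrow t_V$ proves \eqref{trunc}.

(i) The condition $\beta(d^*-1)\ge1$ gives $k<d^*$, so $S>0$ almost surely, and \eqref{trunc} yields $\E[\tau]\succeq r$. For $\kappa>0$ the upper bound is Proposition~\ref{moments}.

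(ii) Without flips, a node that is free at time $t_U$ has been free all along, so its coordinate $q_u$ is $0$. By (S4), the process is absorbed by time $t_U$. If $t_U<t_V$, then the truncation in \eqref{trunc} can be dropped.

(iii) With probability $e^{-MN\kappa t_U}$ there is no flip before $t_U$. On this event all coordinates $q_u$ are positive before $t_U$. A node can then join only when it has at most $k$ free neighbors, or $k+1$ if $\theta>0$. In both cases this number is at most $1+1/\beta<d^*$. So before time $t_U$ the set $A$ stays inside $\cl_{d^*-1}(G_0,\emptyset,U)$, which does not contain $*$. As in (ii), $S\le t_U$, and therefore $S=t_U$.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass}, we have determined the limit law and the pre-factor of the unconditional mean transition time for every initial bipartite graph and every $\lambda\succ1/r$. In this range
\[
\E[\tau]\asymp r^{-\beta'}+\min\big\{\lambda^{-1},\,r^{\beta(d^*-1)}\big\}.
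\]
For slow dynamics, the leading behavior depends only on the graph and on the set of nodes of $V$ that have already activated, together with the rescaled queues in $U$ on time scale $r$. The dynamics stop affecting the limit law below the speed $a^{1-d^*}$. When $\beta d^*<1$, they can affect the mean down to the speed $a^{-d^*}$.

The picture is not complete for $\lambda\preceq1/r$. If $\beta(d^*-1)\ge1$, then our limit law stops at time $t_Vr$, which gives the full law in the setting of Theorem~\ref{fluid}(ii). If $\beta d^*\ge1$, then we obtain the pre-factor of the mean only in the setting of Theorem~\ref{mean}(ii). We also do not obtain the asymptotics of the mean when $\lambda$ decays faster than every power of $r$. Our method does not reach these cases because it does not describe the competition between nodes after queues in $V$ have emptied.

\begin{thebibliography}{99}

\bibitem{A} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd ed., Springer, 2003.

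\bibitem{BL} V.~Betz and S.~Le Roux, Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains, arXiv:1412.6979.

\bibitem{BdHNS18} S.C.~Borst, F.~den Hollander, F.R.~Nardi and M.~Sfragara, Transition time asymptotics of queue-based activation protocols in random-access networks, arXiv:1807.05851.

\bibitem{BdHNS20} S.C.~Borst, F.~den Hollander, F.R.~Nardi and M.~Sfragara, Wireless random-access networks with bipartite interference graphs, arXiv:2001.02841.

\bibitem{BdHNT} S.C.~Borst, F.~den Hollander, F.R.~Nardi and S.~Taati, Crossover times in bipartite networks with activity constraints and time-varying switching rates, \emph{Ann.\ Appl.\ Probab.} 32 (2022), 4279--4314.

\bibitem{B} T.~Brown, A martingale approach to the Poisson convergence of simple point processes, \emph{Ann.\ Probab.} 6 (1978), 615--628.

\bibitem{GBW} J.~Ghaderi, S.C.~Borst and P.~Whiting, Queue-based random-access algorithms: fluid limits and stability issues, arXiv:1302.5945.

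\bibitem{dHNT} F.~den Hollander, F.R.~Nardi and S.~Taati, Metastability of hard-core dynamics on bipartite graphs, arXiv:1710.10232.

\bibitem{LX} C.~Landim and T.~Xu, Metastability of finite state Markov chains: a recursive procedure to identify slow variables for model reduction, arXiv:1512.06597.

\bibitem{S} M.~Sfragara, Adding edge dynamics to bipartite random-access networks, arXiv:2102.04962.

\bibitem{SV} A.~Stauffer and O.~Vavtar, Mixing times of spin systems on dynamical percolation, arXiv:2607.02477.

\bibitem{ZBvL} A.~Zocca, S.C.~Borst and J.S.H.~van Leeuwaarden, Slow transitions, slow mixing and starvation in dense random-access networks, arXiv:1403.3325.

\end{thebibliography}

\end{document}
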